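# When Stable Causal Discovery in Linear Models Must Sacrifice Faithful States

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin (2020) defends the practice of converging to the truth in faithful causal states by deriving it from a criterion: a learning method should have a maximal, dense, and open domain of convergence. He treats Markov equivalence hypotheses and the direction of a linear relation between two variables. This paper shows that the defense reverses when direction is learned in the presence of a third variable. The setting is the space of all linear acyclic models without hidden variables whose independent errors have densities. First, the criterion is achievable, together with locally uniform and progressive convergence, whenever the answers to a question can be ordered so that adding an edge never lowers the answer. Second, if the question respects Markov equivalence, every method meeting the criterion converges to the truth in every faithful state. Third, if the question does not respect Markov equivalence and concerns the graph on a proper subset of the observed variables, every such method converges to a falsehood in some faithful Gaussian states whose graph is identified under faithfulness. It converges to the truth in unfaithful counterparts of those states instead. For yes-or-no questions, we determine exactly when the criterion is achievable and show that it then fixes a unique domain of convergence.

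## 1 Introduction

Consider two causal structures on three observed variables:

$$G_1=\{X\to Y\leftarrow Z\},\qquad G_2=\{Z\to Y\to X,\ Z\to X\}.$$

We want to know which way the edge between $X$ and $Y$ points. We assume linear equations with independent errors, but neither faithfulness nor non-Gaussianity. Let $P$ be a Gaussian distribution faithful to $G_1$. Then $P$ also arises from a linear model on $G_2$, in which the two paths from $Z$ to $X$ cancel. No method converges to the truth in both $(G_1,P)$ and $(G_2,P)$. Standard practice favors the first. Lin (2020) begins with this pair, up to relabeling, and asks why we should not favor the second.

His answer builds on Lin and Zhang (2020). The set of states in which a method converges to the truth should be *maximal*, *dense*, and *open*, and a method that achieves this must favor the faithful state. Lin gives two results of this kind. One concerns Markov equivalence hypotheses about real-valued variables, under closure and testability conditions. The other concerns the direction of a linear relation when only two variables are observed. It is natural to expect a common extension to directions among many variables.

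The possibility half of that extension is true, but the necessity half is false. In fact the criterion demands the very swap that it was meant to rule out. To see why, start from a Gaussian distribution $P_0$ in which $X$ and $Y$ are correlated and $Z$ is independent of both. Maximality forces the method to settle on a direction, say $Y\to X$. So it converges to the truth in $(G_2,P_0)$. By openness it continues to say $Y\to X$ under all nearby Gaussian distributions. Some of those are faithful to the collider $G_1$. If the method had settled on $X\to Y$, it would fail on the mirror image of $G_1$.

This paper finds the exact extent of the phenomenon for questions about a proper subset of the observed variables. Whenever the criterion is achievable for such a question, it makes the standard practice either mandatory or forbidden. The practice is mandatory exactly when Markov equivalent graphs always receive the same answer (Theorems 2 and 3). So it is forbidden for just those questions that call for something more than conditional independence, such as the non-Gaussianity used by LiNGAM (Shimizu et al. 2006). Theorem 1 shows that the criterion is achievable for a broad class of questions of both kinds. Theorems 4 and 5 measure how much must be sacrificed.

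The closest earlier work is the flipping theorem of Kelly and Mayo-Wilson (2010). They show that a method consistent on faithful Gaussian models can be made to reverse an edge once for each isolated variable. Our negative results use their idea of attaching a weak new cause, and for a single edge, clause 2 of Theorem 3 is essentially their phenomenon. They take consistency under faithfulness as given and study the resulting retractions. Here it is not given. We classify the questions for which it conflicts with stability, and show that abandoning it can restore every mode of stability that Lin considers.

Other positive results restrict the state space or the question. Hoyer et al. (2008) characterize what is identifiable in linear models with arbitrary error densities, assuming faithfulness. Genin and Mayo-Wilson (2020) show that orientation is statistically decidable when the errors are non-Gaussian. Boeken, Forré, and Mooij (2024) give regular classes in which constraint-based methods are consistent on an open dense set, with Markov equivalence classes as the target.

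## 2 Preliminaries

Fix a set $\mathcal O$ of $d\ge2$ real-valued observed variables. All graphs are directed and acyclic. A graph on a subset of $\mathcal O$ is regarded as a graph on $\mathcal O$ whose other vertices are isolated. Write $G\subseteq G'$ for inclusion of edge sets and $G[W]$ for the subgraph induced on $W$.

Let $\mathcal L(G)$ be the set of distributions of random vectors $\mathbf X$ satisfying

$$\mathbf X=B\mathbf X+\varepsilon,$$

where $B_{ij}=0$ unless $j\to i$ is in $G$, and the errors $\varepsilon_i$ are independent and have Lebesgue densities. No moments are assumed. As in Lin (2020), errors may be Gaussian and an edge may have coefficient zero. Hence $G\subseteq G'$ implies $\mathcal L(G)\subseteq\mathcal L(G')$. Throughout, the **state space** is

$$\mathcal S=\{(G,P):P\in\mathcal L(G)\}.$$

We use Lin's topology, in which a small neighborhood of $(G,P)$ consists of the states $(G,Q)$ with total variation distance $\Delta(P,Q)<\delta$.

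Let $\mathcal I(G)$ be the set of conditional independence statements entailed by $G$, and $\mathcal I(P)$ the set of those true of $P$. Every state satisfies $\mathcal I(G)\subseteq\mathcal I(P)$, and it is **faithful** if equality holds. Graphs are **Markov equivalent** if they entail the same statements.

A **question** $\mathcal H$ is a partition of the graphs on $\mathcal O$ into **answers**. Let $H(G)$ be the answer containing $G$. Three properties of questions will matter.

1. (Scope) $\mathcal H$ is **about** $W\subseteq\mathcal O$ if $H(G)$ depends only on $G[W]$. The variables outside $W$ are then called **spare**.
2. (Invariance) $\mathcal H$ is **Markov-invariant** if Markov equivalent graphs always receive the same answer.
3. (Ranking) $\mathcal H$ is **ranked** if its answers can be listed so that adding an edge to a graph never moves it to an earlier answer.

The questions that ask for $G[W]$, for its skeleton, or for its Markov equivalence class are ranked by number of edges. The last two are Markov-invariant. The **direction question** has the three answers "no edge between $X$ and $Y$", "$X\to Y$", and "$Y\to X$". It is ranked, it is about $\{X,Y\}$, and it is not Markov-invariant.

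## 3 Modes of Convergence

A **learning method** $M$ is a measurable map from finite IID samples to answers. It **converges to $H$ under $P$** if $P^n(M=H)\to1$. Its **domain of convergence** $\mathsf{DC}(M)$ is the set of states $(G,P)$ such that $M$ converges to $H(G)$ under $P$. The domain is **maximal** if no method has a strictly larger one. Call $M$ **optimal** if its domain is maximal, dense, and open. An optimal method fails only on a nowhere dense set.

Openness is one form of stability, and Lin considers two others.

- $M$ is **locally uniform** if each state in $\mathsf{DC}(M)$ has a neighborhood on which the probability of the true answer tends to 1 uniformly (Lin and Zhang 2020). This implies openness.
- $M$ is **$\alpha$-progressive** if, in each state in $\mathsf{DC}(M)$, the probability of the true answer at any sample size is at least its probability at any smaller sample size, minus $\alpha$ (Genin 2018).

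All these modes can be achieved together.

**Theorem 1** (Possibility Result). *Suppose that $\mathcal H$ is ranked, and let $0<\alpha<1$. Then some optimal method is both locally uniform and $\alpha$-progressive. Under each $P$ occurring in $\mathcal S$, it converges to the earliest answer $H(G)$ with $P\in\mathcal L(G)$.*

We still need to say what the standard practice is. Convergence in *all* faithful states may be impossible, as it is for the direction of a bivariate Gaussian model. Call a faithful state **decisive** if all faithful states with the same distribution agree on the answer. A method follows the **standard principle** if it converges to the truth in every decisive state. This asks only that the method find the answer where faithfulness would settle it. For the direction question with $d=2$, it amounts to the convergence in cases B and C that Lin's Theorem 3 requires.

## 4 Application I: Where the Principle Is Mandatory

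**Theorem 2** (Necessity Result). *Suppose that $\mathcal H$ is Markov-invariant. Then every optimal method converges to the truth in every faithful state of $\mathcal S$.*

Lin's argument for Markov equivalence hypotheses needs a state space closed under graph replacements. The space $\mathcal S$ is not closed in that way, since reversing an edge at a non-Gaussian error generally destroys linearity. We use a version of Meek's conjecture instead. A faithful state can be connected to any state with the same distribution by edge additions and covered edge reversals, *without leaving $\mathcal S$* (Lemma 5). Along that chain, optimality preserves the answer at each addition, and invariance preserves it at each reversal.

## 5 Application II: Where the Principle Is Forbidden

For every other question, one spare variable reverses the conclusion.

**Theorem 3** (Impossibility Result). *Suppose that $\mathcal H$ meets the following conditions:*

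- *it is not Markov-invariant;*
- *it is about a proper subset $W$ of $\mathcal O$.*

*Then we have:*

1. *No method that follows the standard principle has a maximal domain and is also open, locally uniform, or $\alpha$-progressive for some $\alpha<1$.*
2. *If there are at least two spare variables, clause 1 holds without the condition of maximality.*
3. *For each method with a maximal and open domain, there is a graph $G$, alone in its Markov equivalence class, with the following property. For a set of Gaussian parameters on $G$ of positive Lebesgue measure, the state $(G,P)$ is faithful, the method converges to a false answer there, and it converges to the truth in an unfaithful state with the same distribution $P$.*

Maximality, progressiveness, and the standard principle are all defined without a topology on $\mathcal S$. So the conflict among those three cannot be blamed on the choice of topology.

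The proof rests on two observations. A single spare variable can be attached to any graph so that faithfulness identifies every edge. Yet the resulting Gaussian distributions also have unfaithful explanations, in which the graph on $W$ is replaced by any Markov equivalent one. A stable method cannot let go of those explanations when the spare variable's influence is weak.

## 6 How Much Must Be Sacrificed

### 6.1 Yes-or-No Questions

Suppose that $\mathcal H$ has two answers, and call the answer of the empty graph "no". The question is **monotone** if adding an edge never turns "yes" into "no".

**Theorem 4.** *Suppose that $\mathcal H$ has two answers. Then we have:*

1. (POSSIBILITY RESULT) *If $\mathcal H$ is monotone, an optimal method exists. Otherwise no method has a dense and open domain.*
2. (NECESSITY RESULT) *If $\mathcal H$ is monotone, all optimal methods have the same domain. Under $P$ they converge to "yes" if every graph $G$ with $P\in\mathcal L(G)$ is a yes-graph, and to "no" otherwise.*
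3. (SACRIFICE) *If $\mathcal H$ is monotone, is not Markov-invariant, and is about a proper subset of $\mathcal O$, then there is a graph, alone in its Markov equivalence class, on which optimal methods fail in every Gaussian state.*

Take the question "Does $X$ cause $Y$?", read either as "Is there an edge $X\to Y$?" or as "Is there a directed path from $X$ to $Y$?". Every nonsingular Gaussian distribution can be represented on a complete graph in which $Y$ comes first. By clause 2, every optimal method therefore converges to "no" under *every* such distribution, whatever colliders it displays and however strong they are.

### 6.2 The Direction Question

With Lin's three answers there is some freedom, but it does not help. The **mirror image** of a state is obtained by exchanging the names $X$ and $Y$.

**Theorem 5.** *Suppose that $M$ has a maximal and open domain for the direction question. Then $M$ converges to one and the same direction under all nonsingular Gaussian distributions such that*

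$$\operatorname{Cov}(X,Y\mid C)>0\quad\text{for every }C\subseteq\mathcal O\setminus\{X,Y\}.$$

*The same holds with $<0$ in place of $>0$. Hence, if $(G,P)$ is a state with a distribution of either kind, $M$ converges to the truth in exactly one of $(G,P)$ and its mirror image.*

Every faithful Gaussian state on the collider $G_1$ is of this kind. On those colliders and their mirror images, an optimal method is right exactly half the time.

### 6.3 Big Picture

Neither stability nor the spare variable can simply be omitted from Theorem 3.

**Proposition 1.** *For every question, some method follows the standard principle and has a maximal and dense domain. For the question that asks for the whole graph on $\mathcal O$, some optimal method follows the standard principle.*

For ranked questions with a spare variable, the situation is as follows.

| | Markov-invariant | Not Markov-invariant |
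|---|---|---|
| Maximal, dense, and stable in all three senses | achievable | achievable |
| Maximal, dense, and following the principle | achievable | achievable |
| Optimal methods that follow the principle | all | none |

## 7 Conclusion

In linear acyclic models with a spare variable, Lin's criterion supports the standard principle up to Markov equivalence and no further. For a finer question, one must either give up the criterion or reject conclusions that faithfulness would license. The results assume that there are no hidden variables and that the errors have densities. They say nothing about computational efficiency. For questions with more than two answers, we have shown that being ranked suffices for an optimal method to exist, but not that it is necessary.

## Broader Impact

This work is theoretical. It bears on how causal learning methods are justified and does not recommend a method for applied use.

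## References

[1] Boeken, P., Forré, P., & Mooij, J. M. (2024). "Are Bayesian networks typically faithful?" arXiv:2410.16004.

[2] Chickering, D. M. (1995). "A transformational characterization of equivalent Bayesian network structures". *Proceedings of UAI*.

[3] Chickering, D. M. (2002). "Optimal structure identification with greedy search". *Journal of Machine Learning Research*, 3: 507–554.

[4] Choo, D., Shiragur, K., & Bhattacharyya, A. (2022). "Verification and search algorithms for causal DAGs". arXiv:2206.15374.

[5] Dembo, A., & Peres, Y. (1994). "A topological criterion for hypothesis testing". *Annals of Statistics*, 22: 106–117.

[6] Genin, K. (2018). *The Topology of Statistical Inquiry*. PhD dissertation, Carnegie Mellon University.

[7] Genin, K., & Mayo-Wilson, C. (2020). "Statistical decidability in linear, non-Gaussian causal models". NeurIPS Workshop on Causal Discovery and Causality-Inspired Machine Learning.

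[8] Hoyer, P. O., Hyvärinen, A., Scheines, R., Spirtes, P., Ramsey, J., Lacerda, G., & Shimizu, S. (2008). "Causal discovery of linear acyclic models with arbitrary distributions". *Proceedings of UAI*. arXiv:1206.3260.

[9] Kagan, A. M., Linnik, Yu. V., & Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

[10] Kelly, K. T., & Mayo-Wilson, C. (2010). "Causal conclusions that flip repeatedly and their justification". *Proceedings of UAI*. arXiv:1203.3488.

[11] Lauritzen, S. (2024). "Total variation convergence preserves conditional independence". *Statistics & Probability Letters*, 214.

[12] Lin, H. (2020). "The nonidentifiability problem in causal discovery".

[13] Lin, H., & Zhang, J. (2020). "On learning causal structures from non-experimental data without any faithfulness assumption". *Proceedings of ALT*, PMLR 117: 554–582.

[14] Shimizu, S., Hoyer, P. O., Hyvärinen, A., & Kerminen, A. (2006). "A linear non-Gaussian acyclic model for causal discovery". *Journal of Machine Learning Research*, 7: 2003–2030.

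[15] Spirtes, P., Glymour, C., & Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.

[16] Vapnik, V. N., & Chervonenkis, A. Ya. (1971). "On the uniform convergence of relative frequencies of events to their probabilities". *Theory of Probability and Its Applications*, 16: 264–280.

## Proofs

Gaussian distributions are nonsingular throughout. An edge $a\to b$ is **covered** if $\mathsf{PA}(b)=\mathsf{PA}(a)\cup\{a\}$. Let $\kappa(P,Q)$ be the supremum distance between the joint distribution functions of $P$ and $Q$, so that $\kappa\le\Delta$. Let $\widehat P_n$ be the empirical distribution. We use five published facts.

**(F1)** Reversing a covered edge yields a Markov equivalent graph, and any two Markov equivalent graphs are linked by such reversals (Chickering 1995). If $\mathcal I(G')\subseteq\mathcal I(G)$, then $G$ can be turned into $G'$ by edge additions and covered edge reversals, with $\mathcal I(G')\subseteq\mathcal I(E)\subseteq\mathcal I(G)$ for each intermediate graph $E$ (Chickering 2002, Theorem 4).

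**(F2)** Two vertices are d-separated by some set if and only if they are nonadjacent. In an unshielded triple, the middle vertex is a collider if and only if it lies outside any given set that d-separates the two ends. A Gaussian distribution lies in $\mathcal L(G)$ if and only if it is Markov to $G$. Lebesgue-almost all Gaussian parameters on $G$ give a faithful state (Spirtes et al. 2000).

**(F3)** If the variables $\xi_l$ are independent, and $\sum a_l\xi_l$ is independent of $\sum b_l\xi_l$, then every $\xi_l$ with $a_lb_l\ne0$ is Gaussian or constant (the Darmois–Skitovich theorem; Kagan et al. 1973).

**(F4)** Conditional independence is preserved under limits in total variation (Lauritzen 2024). Hence the faithful states form an open set.

**(F5)** For each $t>0$, $\sup_P P^n(\kappa(\widehat P_n,P)>t)\to0$ (Vapnik and Chervonenkis 1971).

Each step in (F1) changes the induced graph on $W$ by an addition, by a covered reversal, or not at all. Therefore

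$$\mathcal I(G')\subseteq\mathcal I(G)\quad\Longrightarrow\quad\mathcal I(G'[W])\subseteq\mathcal I(G[W]).\tag{1}$$

In particular, if a question about $W$ is not Markov-invariant, then two Markov equivalent graphs on $W$ receive different answers.

**Lemma 1** (Continuity and Closure).

1. *The distribution of $L\xi$ is continuous in total variation as a function of the invertible matrix $L$ and the density of $\xi$ in $L^1$.*
2. *If $P_n\in\mathcal L(G)$, $\kappa(P_n,P)\to0$, and $P$ has a density, then $P\in\mathcal L(G)$.*

*Proof.* Invertible linear maps preserve total variation distance. So clause 1 reduces to the case of a fixed, continuous, compactly supported density, where it follows by dominated convergence.

For clause 2, let $B_n$ be a coefficient matrix for $P_n$, and let $V_n$ be $I-B_n$ with its rows scaled to unit length. Pass to a subsequence with $V_n\to V$, and let $\mathbf X\sim P$. Since $P_n\to P$ weakly, the coordinates of $V\mathbf X$ are independent. Each has a density, because the rows of $V$ are nonzero.

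If $V$ were singular, one coordinate would be a linear function of the others and independent of them, hence constant. So $V$ is invertible. Its off-diagonal entries are supported on the edges of $G$, so it is triangular in a topological order of $G$, and its diagonal entries are nonzero. Dividing each row by its diagonal entry represents $P$ on $G$. □

The next lemma is a form of the usual identifiability argument (Shimizu et al. 2006; Hoyer et al. 2008). We prove it because we assume neither moments nor faithfulness.

**Lemma 2** (Non-Gaussian Equations Are Fixed). *Let $(B,\varepsilon)$ and $(B',\varepsilon')$ represent the same distribution, possibly on different graphs. Let $N$ index the non-Gaussian errors in $\varepsilon$, and let $A$ index the others. Then the rows of $B$ and $B'$ indexed by $N$ agree, and $(I-B')_{A,\cdot}=T_A(I-B)_{A,\cdot}$ for some invertible matrix $T_A$.*

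*Proof.* Realize both representations on one vector $\mathbf X$. Then $\varepsilon'=T\varepsilon$ for the invertible matrix $T=(I-B')(I-B)^{-1}$. By (F3), each column $k\in N$ of $T$ has exactly one nonzero entry, say in row $j(k)$. Invertibility makes $j$ injective. The remaining $|A|$ rows vanish on the columns $N$, so they form an invertible block on the columns $A$. Consequently $\varepsilon_A$ is a function of the coordinates of $\varepsilon'$ outside $j(N)$.

Fix $k\in N$ and put $j=j(k)$. Write $\varepsilon'_j=\lambda\varepsilon_k+g$, where $\lambda\neq0$ and $g$ is a linear combination of $\varepsilon_A$. Then $g$ is independent of $\varepsilon_k$, and also of $\varepsilon'_j$. Taking characteristic functions in $\lambda\varepsilon_k=\varepsilon'_j-g$ gives

$$\varphi_{\lambda\varepsilon_k}(s)=\varphi_{\lambda\varepsilon_k}(s)\,|\varphi_g(s)|^2 .$$

So $|\varphi_g|=1$ near zero, and all the coefficients of the Gaussian combination $g$ vanish.

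Thus $\lambda$ is the only nonzero entry in row $j$ of $T$, as well as in column $k$. It follows that

$$(I-B')_{j,\cdot}=\lambda(I-B)_{k,\cdot},\qquad \big((I-B)^{-1}\big)_{\cdot,k}=\lambda\big((I-B')^{-1}\big)_{\cdot,j}.$$

Reading off coordinate $k$ shows that $(I-B')_{jk}$ and $((I-B')^{-1})_{kj}$ are both nonzero. If $j\ne k$, then $k$ is both a parent and a descendant of $j$ in the second graph, which is impossible. So $j=k$ and $\lambda=1$. Hence $T$ is block diagonal, with the identity on $N$, which proves the lemma. □

The next two lemmas adapt arguments of Lin (2020) and Lin and Zhang (2020).

**Lemma 3** (Maximality). *$\mathsf{DC}(M)$ is maximal if and only if, for every $P$ occurring in $\mathcal S$, it contains some state with distribution $P$.*

*Proof.* If the condition holds, each missing state shares its distribution with an included state that has a different answer. No method converges to the truth in both.

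Conversely, suppose that $(G,P)\in\mathcal S$ and that $\mathsf{DC}(M)$ contains no state with distribution $P$. By (F5), choose $t_n\to0$ with $P^n(\kappa(\widehat P_n,P)\le t_n)\to1$. Modify $M$ to output $H(G)$ on this event. Under any other distribution the event has probability tending to zero, so the domain strictly grows. □

When $M$ has a maximal domain, write $h(P)$ for the answer to which it converges under $P$. Then $(G,P)\in\mathsf{DC}(M)$ if and only if $H(G)=h(P)$.

**Lemma 4** (Descent). *Suppose that $\mathsf{DC}(M)$ is dense and open, $G\subseteq G'$, $P\in\mathcal L(G)$, and $(G',P)\in\mathsf{DC}(M)$. Then $H(G)=H(G')$.*

*Proof.* By openness, $M$ converges to $H(G')$ under every $Q\in\mathcal L(G)\subseteq\mathcal L(G')$ close enough to $P$. By denseness, it converges to $H(G)$ under some such $Q$. □

*Proof of Theorem 1.* The construction combines distance tests for closed hypotheses (Dembo and Peres 1994) with the use of ordered answers to obtain progressiveness (Genin 2018).

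List the answers as $H_1,\dots,H_m$ in ranked order. Let $C_s$ be the union of the sets $\mathcal L(G)$ with $H(G)\in\{H_1,\dots,H_s\}$. Put $C_0=\varnothing$, with distance $\infty$ from everything. By (F5), choose $n_1<n_2<\cdots$ such that

$$\sup_P P^{n_k}\big(\kappa(\widehat P_{n_k},P)>3^{-k}\big)\le\alpha/k.$$

For $n<n_1$, let $M$ output $H_1$. At *stage $k$*, meaning $n_k\le n<n_{k+1}$, use only the first $n_k$ observations. Output $H_s$ for the least $s$ with $\kappa(\widehat P_{n_k},C_s)\le2\cdot3^{-k}$, or $H_m$ if there is none. This rule is measurable, since $C_s$ is separable in total variation and the supremum defining $\kappa$ can be taken over rational points.

Fix $P$, let $r$ be least with $P\in C_r$, and put $\rho=\kappa(P,C_{r-1})$. By Lemma 1, $\rho>0$. Let $p_k$ be the probability of $H_r$ at stage $k$. On the event $\kappa(\widehat P_{n_k},P)\le3^{-k}$, the output has index at most $r$. The triangle inequality then gives

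$$p_k\ge1-\alpha/k\ \text{ if }\ 3^{-k}<\rho/3,\qquad p_k\le\alpha/k\ \text{ if }\ 3^{-k}\ge\rho.\tag{2}$$

*Maximality.* By (2), $M$ converges to $H_r$ under $P$. This answer is true in some state with distribution $P$, so Lemma 3 applies.

*Progressiveness.* At most one stage falls under neither case of (2). If $r>1$, the probability of $H_r$ is therefore at most $\alpha$ on an initial segment of sample sizes, constant during at most one further stage, and at least $1-\alpha$ afterwards. If $r=1$, it is always at least $1-\alpha$. In neither case can it drop by more than $\alpha$.

*Local uniformity.* Suppose that $(G,P)\in\mathsf{DC}(M)$, so that $H(G)=H_r$. Every $Q\in\mathcal L(G)$ with $\Delta(P,Q)<\rho/2$ lies in $C_r$ and has distance at least $\rho/2$ from $C_{r-1}$. So (2) gives uniform convergence on this neighborhood. In particular, the domain is open.

*Denseness.* Given $(G,P)$, perturb the coefficients so that every edge has a nonzero one. Make each Gaussian error non-Gaussian by mixing in a little of a uniform distribution. By Lemma 1, the resulting $Q$ can be made arbitrarily close to $P$. By Lemma 2, every $G'$ with $Q\in\mathcal L(G')$ contains $G$. Since the question is ranked, $H(G)$ is the earliest answer compatible with $Q$. Hence $(G,Q)\in\mathsf{DC}(M)$. □

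In the next proof, the device of giving each non-Gaussian vertex two auxiliary parents is taken from Hoyer et al. (2008, Lemma 1). They use it for equivalence classes, and we need it for inclusions.

**Lemma 5** (Chains Inside $\mathcal S$). *Suppose that $(G,P)\in\mathcal S$ is faithful and $(G',P)\in\mathcal S$. Then $G$ can be turned into $G'$ by edge additions and covered edge reversals in such a way that $P\in\mathcal L(E)$ for every intermediate graph $E$.*

*Proof.* Choose representations $(B,\varepsilon)$ on $G$ and $(B',\varepsilon')$ on $G'$. By faithfulness and (F2), every edge of $G$ has a nonzero coefficient. We may assume the same for $G'$, since edges with coefficient zero can be added at the end. With $N$ and $A$ as in Lemma 2, each $k\in N$ has the same parents in $G$ and $G'$. Also $\mathcal I(G')\subseteq\mathcal I(P)=\mathcal I(G)$.

*Step 1: enlarge the graphs.* For each $k\in N$, add two new vertices $u_k,v_k$ and the edges $u_k\to k\leftarrow v_k$ to both graphs. Call the results $\widetilde G$ and $\widetilde G'$. We claim that $\mathcal I(\widetilde G')\subseteq\mathcal I(\widetilde G)$.

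Take a Gaussian density faithful to $\widetilde G$, and write it as

$$p(x,u,v)=\prod_{k\in N}p(u_k)\,p(v_k)\,p(x_k\mid x_{\mathsf{PA}(k)},u_k,v_k)\ \prod_{i\in A}p(x_i\mid x_{\mathsf{PA}(i)}).$$

The positive density $q(x)=p(x\mid u=v=0)$ factorizes according to $G$, and hence according to $G'$. In both factorizations, the factor for $k\in N$ is $p(x_k\mid x_{\mathsf{PA}(k)},0,0)$. Canceling those factors gives

$$\prod_{i\in A}p(x_i\mid x_{\mathsf{PA}(i)})=\prod_{i\in A}q(x_i\mid x_{\mathsf{PA}'(i)}),$$

where $\mathsf{PA}'$ denotes parents in $G'$. Substitution shows that $p$ factorizes according to $\widetilde G'$. Thus $\mathcal I(\widetilde G')\subseteq\mathcal I(p)=\mathcal I(\widetilde G)$.

*Step 2: no edge at $N$ is reversed.* Apply (F1) to $\widetilde G$ and $\widetilde G'$, and let $E$ be any graph in the sequence. Its adjacencies are among those of $\widetilde G'$, and every d-separation in $\widetilde G'$ holds in $E$. By (F2), a triple that is unshielded in both graphs is a collider in both or in neither.

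For the triple $u_k,k,v_k$, this gives $u_k\to k\leftarrow v_k$ in $E$. For any $i\in\mathcal O$ adjacent to $k$ in $E$, the triple $u_k,k,i$ then shows that the edge between $i$ and $k$ points as it does in $\widetilde G'$. So no edge at $k$ is ever reversed. Deleting the new vertices leaves a sequence from $G$ to $G'$ in which each reversal is of a covered edge within $A$.

*Step 3: each move preserves linearity.* We show by induction that $P$ has a representation on each graph of this sequence with Gaussian errors at $A$. For an addition, use a zero coefficient. For a reversal of $a\to b$, let $C=\mathsf{PA}(a)$ and write

$$X_a=\beta^{\top}X_C+\varepsilon_a,\qquad X_b=cX_a+\gamma^{\top}X_C+\varepsilon_b.$$

Put $\eta_b=c\varepsilon_a+\varepsilon_b$ and $\eta_a=\varepsilon_a-\lambda\eta_b$, where $\lambda=\operatorname{Cov}(\varepsilon_a,\eta_b)/\operatorname{Var}(\eta_b)$. These are independent nondegenerate Gaussian variables, jointly independent of the other errors. They satisfy

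$$X_b=(c\beta+\gamma)^{\top}X_C+\eta_b,\qquad X_a=\lambda X_b+\big(\beta-\lambda(c\beta+\gamma)\big)^{\top}X_C+\eta_a,$$

which is the required representation. □

*Proof of Theorem 2.* Let $M$ be optimal and $(G,P)$ faithful. Lemma 3 gives a state $(G',P)\in\mathsf{DC}(M)$. Take a chain $G=E_0,\dots,E_m=G'$ from Lemma 5, and suppose that $(E_j,P)\in\mathsf{DC}(M)$. If step $j$ is a reversal, then $H(E_{j-1})=H(E_j)$ by invariance. If it is an addition, the same follows from Lemma 4. Either way $(E_{j-1},P)\in\mathsf{DC}(M)$. Backward induction gives $(G,P)\in\mathsf{DC}(M)$. □

Call a graph **rigid** if it has no covered edge. By (F1), a rigid graph is alone in its Markov equivalence class. A faithful state on it is thus the only faithful state with its distribution, and is decisive for every question.

For a graph $D$ on $V$ and a set $U\subseteq\mathcal O\setminus V$, let $D\oplus U$ be $D$ together with all edges from $U$ to $V$. Clause 1 below is an analogue, for an observed cause, of the result that interventions cutting every covered edge orient a graph (Choo et al. 2022).

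**Lemma 6** (One Spare Variable Suffices). *Let $D$ be a graph on $V\subsetneq\mathcal O$.*

1. *For $Z\notin V$, there is a rigid graph $D^Z$ obtained from $D$ by adding edges from $Z$ to vertices that have a parent in $D$.*
2. *Suppose that $D\subseteq G\subseteq D\oplus U$, and that $D'$ is a graph on $V$ with $\mathcal I(D')\subseteq\mathcal I(D)$. Then every Gaussian distribution in $\mathcal L(G)$ lies in $\mathcal L(D'\oplus U)$.*

*Proof.* At most one covered edge enters any vertex $b$: if $a\to b$ and $a'\to b$ were both covered, $a$ and $a'$ would be parents of each other. Go through $V$ in topological order, and put $b$ in a set $T$ exactly when $D$ has a covered edge $a\to b$ with $a\notin T$. Every covered edge of $D$ then has exactly one end in $T$.

Add $Z\to t$ for each $t\in T$. An old edge is covered in the new graph only if it was covered in $D$ and has both ends or neither in $T$. So no old edge is covered. No new edge $Z\to t$ is covered, because $t$ has another parent and $Z$ has none. This proves clause 1.

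For clause 2, solving the equations gives $X_V=\Theta X_U+\xi$ for some matrix $\Theta$. Here $\xi$ is Gaussian, Markov to $D$, and independent of the mutually independent variables outside $V$. Since $\xi$ is also Markov to $D'$, we have $\xi=B'\xi+\varepsilon'$ with $B'$ supported on $D'$ and independent errors $\varepsilon'$. Therefore

$$X_V=B'X_V+(I-B')\Theta X_U+\varepsilon',$$

which is a representation on $D'\oplus U$. □

**Lemma 7** (Reversal). *Suppose that $G$ is rigid, $H(G)\ne H(K)$, and every Gaussian distribution in $\mathcal L(G)$ lies in $\mathcal L(K)$. Suppose also that $M$ converges to $H(K)$ under some Gaussian $P_0\in\mathcal L(G)$. Then we have:*

1. *If $\mathsf{DC}(M)$ is open, the conclusion of clause 3 of Theorem 3 holds for $G$. In particular, $M$ violates the standard principle.*
2. *If $M$ follows the standard principle, it is not $\alpha$-progressive for any $\alpha<1$.*

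*Proof.* We have $(K,P_0)\in\mathsf{DC}(M)$. If the domain is open, it contains $(K,P)$ for all Gaussian $P\in\mathcal L(G)$ near $P_0$. By Lemma 1 and (F2), a set of parameters of positive measure yields such a $P$ with $(G,P)$ faithful. There $M$ converges to the false answer $H(K)$. The state $(K,P)$ is unfaithful because $G$ is rigid and $K\ne G$. This proves clause 1.

For clause 2, fix $\eta>0$ and choose $n_0$ with

$$P_0^{n_0}(M=H(K))>1-\eta.$$

Since $\Delta(P^n,Q^n)\le n\Delta(P,Q)$, such an inequality persists under small perturbations. Choose a Gaussian $P_1$ faithful to $G$ for which it still holds. The state $(G,P_1)$ is decisive, so for some $n_1>n_0$,

$$P_1^{n_1}(M=H(G))>1-\eta.$$

Now $P_1\in\mathcal L(K)$. Perturb it to a Gaussian distribution faithful to $K$, and then perturb the errors to make them all non-Gaussian. By Lemma 1 and (F4), we can arrange that the result $P_2$ is faithful to $K$ and satisfies both inequalities.

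By Lemma 2, $P_2$ has a unique coefficient matrix. The graph of any faithful state with distribution $P_2$ is the support of that matrix. So $(K,P_2)$ is decisive and belongs to $\mathsf{DC}(M)$. In this state the probability of the truth exceeds $1-\eta$ at $n_0$ and is below $\eta$ at $n_1$. Taking $2\eta<1-\alpha$ finishes the proof. □

*Proof of Theorem 3.* By (1), there are Markov equivalent graphs $D_1,D_2$ on $W$ with different answers. Let $Z$ be a spare variable. Since local uniformity implies openness, it suffices to meet the hypotheses of Lemma 7.

For clauses 1 and 3, let $M$ have a maximal domain. Let $P_0$ be Gaussian and faithful to $D_1$, with the spare variables isolated. Lemma 3 gives a state $(G_0,P_0)\in\mathsf{DC}(M)$. Put $E=G_0[W]$, so that $M$ converges to $H(E)$ under $P_0$. Since $\mathcal I(G_0)\subseteq\mathcal I(P_0)=\mathcal I(D_1)$, implication (1) gives

$$\mathcal I(E)\subseteq\mathcal I(D_1)=\mathcal I(D_2).$$

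Choose $i$ with $H(D_i)\ne H(E)$, and set $G=D_i^Z$ and $K=E\oplus\{Z\}$. Then $P_0\in\mathcal L(D_i)\subseteq\mathcal L(G)$. Lemma 6 supplies the remaining hypotheses of Lemma 7.

For clause 2, let $Z'$ be a second spare variable, and suppose that $M$ follows the standard principle. Let $P_0$ be Gaussian and faithful to $D_1^Z$. This gives a decisive state, so $M$ converges to $H(D_1)$ under $P_0$. Set

$$G=(D_2\oplus\{Z\})^{Z'},\qquad K=D_1\oplus\{Z,Z'\}.$$

By Lemma 6, $G$ is rigid and $P_0\in\mathcal L(D_2\oplus\{Z\})\subseteq\mathcal L(G)$. Since $Z$ has no parent in $D_2\oplus\{Z\}$, the graph $G$ has no edge $Z'\to Z$, so $D_2\subseteq G\subseteq D_2\oplus\{Z,Z'\}$. By Lemma 6 again, every Gaussian distribution in $\mathcal L(G)$ lies in $\mathcal L(K)$. Finally, $H(G)=H(D_2)\ne H(D_1)=H(K)$. So Lemma 7 applies. □

**Lemma 8** (Paths). *Let $K,K'$ be complete graphs. Every $P\in\mathcal L(K)\cap\mathcal L(K')$ is joined to a product distribution by a path in $\mathcal L(K)\cap\mathcal L(K')$ that is continuous in total variation.*

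*Proof.* Take representations $B$ on $K$ and $B'$ on $K'$, with $N$ and $A$ as in Lemma 2. Let $\Lambda$ agree with $I-B$ on the block $A\times A$ and with the identity elsewhere. Define $R$ by

$$I-R=\Lambda^{-1}(I-B).$$

By Lemma 2, the same construction applied to $B'$ gives the same $R$. Hence $R$ is strictly triangular in the orders of both $K$ and $K'$.

The vector $\xi=(I-R)\mathbf X=\Lambda^{-1}\varepsilon$ has mutually independent coordinates on $N$. They are jointly independent of the block $\xi_A$, which is Gaussian with some covariance $\Gamma$. For $t\in[0,1]$, obtain $\xi^t$ by replacing $\Gamma$ with $t\Gamma+(1-t)I$. Let $P_t$ be the distribution of $(I-tR)^{-1}\xi^t$. Then $P_1=P$, the distribution $P_0$ is a product, and the path is continuous by Lemma 1.

Regress each coordinate of $\xi^t_A$ on the earlier coordinates of $\xi^t_A$ in the order of $K$. This gives a matrix $\Lambda_t$, unit triangular in that order, such that $\Lambda_t\xi^t$ has independent coordinates. The product $\Lambda_t(I-tR)$ is also unit triangular, so $P_t\in\mathcal L(K)$. The same argument applies to $K'$. □

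*Proof of Theorem 4.* A monotone question is ranked, so Theorem 1 gives an optimal method. Suppose instead that a yes-graph $G$ is contained in a no-graph $G'$, and that $\mathsf{DC}(M)$ is dense and open. By denseness, the domain contains a state $(\varnothing,P)$ on the empty graph. Then it also contains $(G',P)$, which has the same answer. Since $P\in\mathcal L(G)$, Lemma 4 gives $H(G)=H(G')$, a contradiction. This proves clause 1.

For clause 2, let $M$ be optimal. If $P$ is represented only on yes-graphs, Lemma 3 gives $h(P)=\text{yes}$. Now suppose that $P\in\mathcal L(G)$ for a no-graph $G$, and assume for contradiction that $h(P)=\text{yes}$. By Lemma 3, $P\in\mathcal L(G')$ for some yes-graph $G'$.

Extend $G$ and $G'$ to complete graphs $K$ and $K'$. By monotonicity, $K'$ is a yes-graph. If $K$ were one too, then $(K,P)\in\mathsf{DC}(M)$, and Lemma 4 would make $G$ a yes-graph. So $K$ is a no-graph.

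Take the path $P_t$ from Lemma 8. For each $t$, one of $(K,P_t)$ and $(K',P_t)$ lies in the open set $\mathsf{DC}(M)$. So $t\mapsto h(P_t)$ is locally constant, and hence constant. Thus $(K',P_0)\in\mathsf{DC}(M)$ for a product distribution $P_0$. Lemma 4 now makes the empty graph a yes-graph, a contradiction.

For clause 3, take Markov equivalent graphs $D_1,D_2$ on $W$ with answers "yes" and "no", and a spare variable $Z$. By Lemma 6, the yes-graph $D_1^Z$ is rigid. Every Gaussian distribution on it is also represented on the no-graph $D_2\oplus\{Z\}$. Clause 2 completes the proof. □

*Proof of Theorem 5.* Let $\Omega$ be the set of Gaussian distributions with $\operatorname{Cov}(X,Y\mid C)>0$ for all $C$. By (F2), no member of $\Omega$ is represented on a graph in which $X$ and $Y$ are nonadjacent. So by Lemma 3, $h(P)$ is a direction for each $P\in\Omega$. Every Gaussian distribution is represented both on a complete graph with $X\to Y$ and on one with $Y\to X$. Openness therefore makes $h$ locally constant on $\Omega$.

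It remains to show that $\Omega$ is connected. Multiply all covariances between $\{X,Y\}$ and the other variables by $s\in[0,1]$. The resulting matrix is a convex combination of the original matrix and its block diagonal part, so it is positive definite. Each $\operatorname{Cov}(X,Y\mid C)$ is an affine function of $s^2$. It is positive at $s=1$ by assumption, and at $s=0$ it equals $\operatorname{Cov}(X,Y)>0$. So the path stays in $\Omega$. It ends among the parameters with block diagonal covariance and $\operatorname{Cov}(X,Y)>0$, which form a convex subset of $\Omega$.

The negative case is identical. Exchanging $X$ and $Y$ preserves each of the two sets and reverses the true direction, which gives the last assertion. □

*Proof of Proposition 1.* List the graphs so that $G$ precedes $G'$ whenever $\mathcal I(G')\subsetneq\mathcal I(G)$. Adding an edge strictly shrinks $\mathcal I$, so this ranks the question that asks for the whole graph. Theorem 1 gives an optimal method $M$ that converges under $P$ to the first graph $G_P$ with $P\in\mathcal L(G_P)$.

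If $(G,P)$ is faithful, then $\mathcal I(G_P)\subseteq\mathcal I(P)=\mathcal I(G)$. The inclusion cannot be strict, since $G$ would then precede $G_P$. So $(G_P,P)$ is faithful, and $M$ follows the standard principle.

For any other question, let $M'$ output the answer containing the graph that $M$ outputs. Under $P$ it converges to $H(G_P)$, which is correct in every decisive state with distribution $P$. Its domain contains $\mathsf{DC}(M)$, so it is dense, and it is maximal by Lemma 3. □
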